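# A Short Convergence Proof for the Butterfly Relaxation Method for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main convergence theorem of Dussault, Haddou and Migot for the butterfly relaxation. The theorem states that a limit of $\epsilon_k$-KKT points of the relaxed programs is M-stationary when MPCC-GMFCQ holds at that limit, the vanishing relaxation parameters satisfy $t_{2,k}=o(t_{1,k})$, and $\epsilon_k=o(\max(|G_i(x^k)|,|H_i(x^k)|))$ for each complementarity pair. The proof consists of one scalar estimate and one passage to the limit, and it treats exact and approximate KKT points together. It also removes the original assumption that $\epsilon_k$ be negligible with respect to the relaxation of the non-negativity constraints.

## 1 Introduction

This note concerns the Mathematical Program with Complementarity Constraints (MPCC)

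$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le 0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge 0, \tag{1}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$. The last constraint requires $G_i(x)\ge0$, $H_i(x)\ge 0$ and $G_i(x)H_i(x)=0$ for every $i$.

The usual constraint qualifications tend to fail for (1). A relaxation method therefore solves a sequence of non-linear programs with enlarged feasible sets, and one asks what kind of stationarity survives in the limit. Under suitable constraint qualifications, the scheme of Scholtes [9] leads to C-stationary points. The schemes of Kadrani, Dussault and Benchakroun [4] and of Kanzow and Schwartz [5] lead to the stronger M-stationary points, as does the recent disjunctive regularization of Lämmel and Shikhman [7].

Kanzow and Schwartz [6] showed that the guarantees of [4, 5] can be lost when the sub-problems are solved approximately. Dussault, Haddou, Kadrani and Migot [1] recover M-stationarity by strengthening the notion of approximate stationary point.

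The butterfly relaxation was introduced for (1) by Dussault, Haddou and Migot [2]. It has two parameters $t_1,t_2$ for the complementarity condition and a parameter $\bar t$ for the non-negativity constraints. Their main convergence theorem [2, Theorem 6] concerns ordinary $\epsilon_k$-KKT points $x^k\to x^*$. It asserts that $x^*$ is M-stationary if MPCC-GMFCQ holds there and

$$t_{2,k}=o(t_{1,k}),\qquad \epsilon_k=o\big(\max(|G_i(x^k)|,|H_i(x^k)|)\big)\ \ \forall i,\qquad \epsilon_k=o(\bar t_k).$$

The proof in [2], which is the only one we know of, builds on two lemmas and on the proofs of two theorems for exact KKT points. It treats biactive and other indices separately, with nested cases according to which multipliers tend to zero.

The contributions of this note are as follows.

1. We replace that analysis by one estimate on real numbers, with two cases (Lemma 1). A single limit argument then proves both [2, Theorem 6] and its exact version [2, Theorem 2].
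2. We show that the assumption $\epsilon_k=o(\bar t_k)$ can be deleted, the others being kept (Theorem 1). In particular, the choice $\bar t=0$ made in the experiments of [2] is allowed.
3. The same proof gives A-stationarity under MPCC-MFCQ without $t_{2,k}=o(t_{1,k})$, for exact or sufficiently accurate KKT points (Theorem 2). This contains [2, Theorem 1].

We take from [2] the formula for the MPCC multipliers and the idea of dividing the complementarity residuals by the larger of $|G_i|$ and $|H_i|$. Normalizing the multipliers is a standard device; see for instance [2, 3]. The new step is inequality (12), which uses concavity to control the cancellation between two large multipliers. No result from the literature is used in the proofs.

Section 2 collects the definitions and Section 3 describes the relaxation. Section 4 contains the proofs and two examples on the role of the assumptions. Section 5 concludes.

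## 2 Preliminaries

### 2.1 Non-Linear Programming

Consider the minimization of $f$ subject to $c(x)\le 0$ and $h(x)=0$, and let $\epsilon\ge 0$. As in [2, Definition 2], $(x,\eta^c,\eta^h)$ is an *$\epsilon$-KKT point* if

$$\Big\|\nabla f(x)+\sum_i\eta^c_i\nabla c_i(x)+\sum_i\eta^h_i\nabla h_i(x)\Big\|_\infty\le\epsilon,\qquad \|h(x)\|_\infty\le\epsilon,$$

$$c_i(x)\le\epsilon,\qquad \eta_i^c\ge 0,\qquad |\eta_i^c c_i(x)|\le\epsilon\qquad\forall i.$$

For $\epsilon=0$ these are the KKT conditions.

### 2.2 Mathematical Programs with Complementarity Constraints

For $\rho\ge0$ and $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, put

$$\mathcal L(x,\rho,\lambda):=\rho f(x)+g(x)^T\lambda^g+h(x)^T\lambda^h-G(x)^T\lambda^G-H(x)^T\lambda^H. \tag{2}$$

Let $x^*$ be feasible for (1). The indices $1,\dots,q$ split into the set $\mathcal I^{+0}$ where $G_i(x^*)>0$, the set $\mathcal I^{0+}$ where $H_i(x^*)>0$, and the biactive set $\mathcal I^{00}$ where both vanish. We use three sign conditions on $\lambda$:

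$$\lambda^g\ge0,\quad \lambda_i^g g_i(x^*)=0\ \ \forall i,\quad \lambda_i^G=0\ \ \forall i\in\mathcal I^{+0},\quad \lambda_i^H=0\ \ \forall i\in\mathcal I^{0+}; \tag{3}$$

$$\lambda_i^G\ge 0\ \text{ or }\ \lambda_i^H\ge0\qquad\forall i\in\mathcal I^{00}; \tag{4}$$

$$\lambda_i^G\lambda_i^H=0\ \text{ or }\ \min(\lambda_i^G,\lambda_i^H)>0\qquad\forall i\in\mathcal I^{00}. \tag{5}$$

The following notions are standard; see [2, 8].

**Definition 1** The point $x^*$ is *A-stationary* if $\nabla_x\mathcal L(x^*,1,\lambda)=0$ for some $\lambda$ satisfying (3) and (4). It is *M-stationary* if this equation holds for some $\lambda$ satisfying (3) and (5).

**Definition 2** *MPCC-MFCQ* holds at $x^*$ if $\nabla_x\mathcal L(x^*,0,\lambda)=0$ and (3) force $\lambda=0$. *MPCC-GMFCQ* holds at $x^*$ if this equation, (3) and (5) force $\lambda=0$.

## 3 The Butterfly Relaxation Method

Let $\theta$ be a continuously differentiable, non-decreasing, concave function with $\theta(0)=0$ and $\lim_{s\to\infty}\theta(s)=1$. The parameters $t=(t_1,t_2)$ are positive and, as in [2], satisfy

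$$\delta:=t_2\theta'(0)/t_1<1. \tag{6}$$

Set $\psi(s):=t_2\theta(s/t_1)$ for $s\ge0$ and $\psi(s):=\delta s$ for $s<0$. This is the function $t_2\theta_{t_1}$ of [2]. It is continuously differentiable and concave with $\psi(0)=0$, so

$$0\le\psi'(s)\le\delta,\quad |\psi(s)|\le\delta|s|\quad\forall s\in\mathbb R,\qquad\quad s\psi'(s)\le\psi(s)\le t_2\quad\forall s\ge0. \tag{7}$$

The relaxation is built on the continuously differentiable function of [5],

$$\phi(u,v):=\begin{cases}uv,&u+v\ge0,\\ -\frac12(u^2+v^2),&u+v<0,\end{cases}\qquad \nabla\phi(u,v)=\begin{cases}(v,u),&u+v\ge0,\\ (-u,-v),&u+v<0.\end{cases} \tag{8}$$

Define $\Phi_i(x):=\phi\big(G_i(x)-\psi(H_i(x)),\,H_i(x)-\psi(G_i(x))\big)$. For $\bar t\ge0$, the relaxed program is

$$\min_{x} f(x)\ \text{ s.t. }\ g(x)\le0,\ \ h(x)=0,\ \ G_i(x)\ge-\bar t,\ \ H_i(x)\ge-\bar t,\ \ \Phi_i(x)\le0\quad\forall i. \tag{$R_{t,\bar t}$}$$

Let $(x,\eta^g,\eta^h,\eta^G,\eta^H,\eta^\Phi)$ be an $\epsilon$-KKT point of this program. For a fixed index $i$, abbreviate

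$$a=G_i(x),\quad b=H_i(x),\quad \alpha=\eta_i^G,\quad\beta=\eta_i^H,\quad\eta=\eta_i^\Phi,$$

and put

$$u:=a-\psi(b),\qquad v:=b-\psi(a),\qquad(\mu,\nu):=\eta\nabla\phi(u,v). \tag{9}$$

By the chain rule, the three constraints with index $i$ contribute $-\lambda_i^G\nabla G_i(x)-\lambda_i^H\nabla H_i(x)$ to the gradient of the Lagrangian, where

$$\lambda_i^G:=\alpha-\mu+\psi'(a)\nu,\qquad\lambda_i^H:=\beta-\nu+\psi'(b)\mu. \tag{10}$$

With $\lambda^g:=\eta^g$ and $\lambda^h:=\eta^h$, we thus have $\|\nabla_x\mathcal L(x,1,\lambda)\|_\infty\le\epsilon$. Moreover, $\alpha,\beta,\eta$ are non-negative, and the residuals $\alpha|a+\bar t|$, $\beta|b+\bar t|$ and $\eta|\phi(u,v)|$ are at most $\epsilon$.

## 4 Theoretical Properties

We first estimate the pair (10) at a single point, and then pass to the limit.

### 4.1 A Technical Lemma

The construction is symmetric in $G_i$ and $H_i$, so it is enough to consider $|a|\ge|b|$.

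**Lemma 1** *Assume (6). Let $a,b\in\mathbb R$ with $|a|\ge|b|$, and let $\alpha,\beta,\eta,\bar t,r\ge0$. With the notation (9) and (10), suppose that*

$$\max\big(\alpha|a+\bar t|,\ \beta|b+\bar t|,\ \eta|\phi(u,v)|\big)\le r(1-\delta)|a|. \tag{11}$$

*(a) If $a>0$ and $u+v\ge0$, then $-r\le\lambda_i^G\le 5r+\psi'(a)|\lambda_i^H|$.*

*(b) Otherwise, $\lambda_i^G\ge-4r$ and $\lambda_i^H\ge-4r$.*

***Proof*** By (7), $|u-a|\le\delta|a|$. Hence $u$ has the sign of $a$ and $|u|\ge(1-\delta)|a|$. Each residual in (11) is therefore at most $r|a|$ and at most $r|u|$.

(a) Here $u>0$, $\mu=\eta v$, $\nu=\eta u\ge0$ and $\eta|\phi(u,v)|=u|\mu|=\nu|v|$. So (11) gives $\alpha\le r$ and $|\mu|\le r$, and

$$-r\le\lambda_i^G\le 2r+\psi'(a)\nu.$$

Let $w:=\min(\beta,\nu)\ge0$. By (7), $a\psi'(a)\le\psi(a)+\bar t=(b+\bar t)-v$. Multiplying by $w$, we obtain

$$a\,\psi'(a)\,w\le\beta|b+\bar t|+\nu|v|\le 2ra. \tag{12}$$

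By (10), we also have $\nu\le w+|\beta-\nu|\le w+|\lambda_i^H|+r$. As $\psi'(a)\le1$, these two bounds give $\psi'(a)\nu\le3r+\psi'(a)|\lambda_i^H|$, which proves (a).

(b) By (10), it suffices to show that $|\mu|,|\nu|\le2r$. If $a=0$, then $u=v=0$ and $\mu=\nu=0$. Suppose that $a\ne0$, so $u\neq0$, and let $M:=\max(|u|,|v|)$. If $u+v<0$, then $|\phi(u,v)|\ge M^2/2$. If $u+v\ge0$, then $a<0$, so $u<0$, $v=M$ and $|\phi(u,v)|=|u|M$. In both situations,

$$\eta M|u|\le2\eta|\phi(u,v)|\le2r|u|.$$

By (8), $|\mu|,|\nu|\le\eta M\le2r$. □

In case (a), $\beta$ and $\nu$ may both be large while their difference, which is what enters $\lambda_i^H$, stays small. The assumption $\epsilon_k=o(\bar t_k)$ serves to exclude this in [2, Lemma 5]. Inequality (12) shows that such a cancellation changes $\lambda_i^G$ by at most $2r$, whatever the value of $\bar t$.

### 4.2 Convergence

Throughout this subsection, $t_k=(t_{1,k},t_{2,k})$ is positive and satisfies (6), $\bar t_k\ge0$ and $\epsilon_k\ge0$, and all these sequences tend to zero. We write $\psi_k$ and $\delta_k$ for the corresponding $\psi$ and $\delta$. The points $x^k$, with their multipliers, are $\epsilon_k$-KKT points of $(R_{t_k,\bar t_k})$, and $x^k\to x^*$. We denote by $\lambda^k$ the associated multiplier from (10).

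**Theorem 1** *Assume that $t_{2,k}=o(t_{1,k})$ and*

$$\epsilon_k=o\big(\max(|G_i(x^k)|,|H_i(x^k)|)\big)\qquad\forall i=1,\dots,q. \tag{13}$$

*Then $x^*$ is feasible for (1). If MPCC-GMFCQ holds at $x^*$, then $x^*$ is M-stationary.*

Condition (13) means that, for large $k$, $\epsilon_k$ is at most the maximum times a factor tending to zero. It holds in particular for exact KKT points, where $\epsilon_k=0$.

***Proof*** Since $\delta_k\to0$, condition (13) provides numbers $r_k\ge0$ with $r_k\to0$ such that, after discarding finitely many $k$,

$$\epsilon_k\le r_k(1-\delta_k)\max(|G_i(x^k)|,|H_i(x^k)|)\qquad\forall i,k. \tag{14}$$

*Feasibility.* In the limit, $g(x^*)\le0$, $h(x^*)=0$, $G(x^*)\ge0$ and $H(x^*)\ge0$. If $s_k\to s\ge0$, then $|\psi_k(s_k)|\le\max(t_{2,k},-s_k)\to0$ by (7). So, for each $i$, the pair $(u_k,v_k)$ from (9) tends to $(G_i(x^*),H_i(x^*))$. The inequality $\phi(u_k,v_k)\le\epsilon_k$ then gives $G_i(x^*)H_i(x^*)\le0$, and $x^*$ is feasible.

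*Normalization.* Let $\rho_k:=1/(1+\|\lambda^k\|_\infty)\le1$. Along a subsequence, $(\rho_k,\rho_k\lambda^k)$ converges to some $(\rho,\lambda)$ with $\rho\ge0$ and $\rho+\|\lambda\|_\infty=1$. Multiplying the $\epsilon_k$-KKT conditions by $\rho_k$ and taking limits, we get

$$\nabla_x\mathcal L(x^*,\rho,\lambda)=0,\qquad\lambda^g\ge0,\qquad\lambda_j^g g_j(x^*)=0\quad\forall j.$$

*Signs.* Fix $i$. Take a further subsequence and exchange $G_i$ and $H_i$ if necessary, so that $|G_i(x^k)|\ge|H_i(x^k)|$ for all $k$. Then $i\in\mathcal I^{+0}\cup\mathcal I^{00}$. By (14), Lemma 1 applies with $r=r_k$, and we may assume that the same case of the lemma occurs for all $k$. Multiply its conclusion by $\rho_k$ and let $k\to\infty$. With $\kappa:=\limsup_k\psi_k'(G_i(x^k))$, this yields

$$0\le\lambda_i^G\le\kappa|\lambda_i^H|\ \text{ in case (a)},\qquad\lambda_i^G,\lambda_i^H\ge0\ \text{ in case (b)}. \tag{15}$$

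- If $i\in\mathcal I^{+0}$, then $G_i(x^k)$ and $u_k+v_k$ both tend to $G_i(x^*)>0$, so we are in case (a). By (7), $\psi_k'(G_i(x^k))\le t_{2,k}/G_i(x^k)\to0$. Thus $\kappa=0$ and $\lambda_i^G=0$.
- If $i\in\mathcal I^{00}$, then $\kappa\le\lim_k\delta_k=0$. By (15), either $\lambda_i^G=0$ or both multipliers are non-negative.

Hence $\lambda$ satisfies (3) and (5). If $\rho$ were zero, then $\|\lambda\|_\infty=1$ would contradict MPCC-GMFCQ. So $\rho>0$, and the multiplier $\lambda/\rho$ shows that $x^*$ is M-stationary. □

The same argument describes the limit when $t_{2,k}/t_{1,k}$ need not tend to zero.

**Theorem 2** *Assume that (14) holds with some $r_k\to0$, for instance that $\epsilon_k=0$. Then $x^*$ is feasible for (1). If MPCC-MFCQ holds at $x^*$, then $x^*$ is A-stationary.*

***Proof*** The previous proof used $\delta_k\to0$ only to obtain (14) and to treat $i\in\mathcal I^{00}$. For such an index, (15) still gives $\lambda_i^G\ge0$ in both cases. So $\lambda$ satisfies (3) and (4), and MPCC-MFCQ rules out $\rho=0$. □

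The first example, in the spirit of those in [2, 6], shows that $o$ cannot be replaced by $O$ in (13).

*Example 1* Minimize $-x_1-x_2$ subject to $0\le x_1\perp x_2\ge0$, and take $t_{2,k}=o(t_{1,k})$. Let $x^k=(s_k,s_k)$ with $0<s_k\le1$ and $s_k\to0$. Then $u_k=v_k\in(0,s_k]$. Choose

$$\eta^{G,k}=\eta^{H,k}=0,\qquad\eta^{\Phi,k}=\frac1{u_k(1-\psi_k'(s_k))}.$$

Formula (10) gives $\lambda^{G,k}=\lambda^{H,k}=-1$, and $x^k$ is an $\epsilon_k$-KKT point for $\epsilon_k=s_k/(1-\delta_k)=O(s_k)$. MPCC-MFCQ holds at the origin, but the only multiplier there is $(-1,-1)$. The limit is neither M- nor A-stationary.

The second example shows that $t_{2,k}=o(t_{1,k})$ cannot be omitted from Theorem 1, even for exact KKT points.

*Example 2* Minimize $x_1/8-x_2$ subject to $0\le x_1\perp x_2\ge0$. Take $\theta(s)=s/(1+s)$ for $s\ge0$, and $t_2=t_1/2$. At $x=(t_1,t_1/4)$ we have $v=0$, $u=9t_1/10$ and $\psi'(x_1)=1/8$. Thus $x$ is a KKT point with $\eta^G=\eta^H=0$ and $\eta^\Phi=1/u$. As $t_1\to0$, it tends to the origin, where MPCC-MFCQ holds and the only multiplier is $(1/8,-1)$. The limit is A-stationary but not M-stationary.

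*Remark 1* The computations in [2, Section 5.1] also use a shifted relaxation, in which $G_i$ and $H_i$ are replaced by $G_i-t_3$ and $H_i-t_3$ inside $\Phi_i$. Lemma 1 applies to it with $a=G_i(x)-t_3$, $b=H_i(x)-t_3$, and $\bar t+t_3$ in place of $\bar t$. For $t_{3,k}\ge0$ tending to zero, both theorems therefore hold with the same proofs, provided that the maximum in (13) and (14) is taken over $|G_i(x^k)-t_{3,k}|$ and $|H_i(x^k)-t_{3,k}|$.

## 5 Concluding Remarks

The convergence of the butterfly relaxation to M-stationary points under MPCC-GMFCQ, $t_{2,k}=o(t_{1,k})$ and (13) follows from one pointwise estimate on the multipliers. Since that estimate does not depend on $\bar t$, the tolerance need not be tied to the relaxation of the non-negativity constraints.

As in [2], condition (13) involves the iterates, and Example 1 shows that it cannot simply be dropped. We have not addressed the other results of [2], on the affine case and on the regularity of the sub-problems. Nor have we considered constraint qualifications of constant rank type, which appear in an earlier preprint version of that work.

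## References

1. J.-P. Dussault, M. Haddou, A. Kadrani, and T. Migot. How to compute a M-stationary point of the MPCC. Preprint hal-01525402, 2017. See also, by the same authors: On approximate stationary points of the regularized mathematical program with complementarity constraints. *Journal of Optimization Theory and Applications*, 2020.
2. J.-P. Dussault, M. Haddou, and T. Migot. The new butterfly relaxation method for mathematical programs with complementarity constraints. Springer book chapter, doi:10.1007/978-981-16-1819-2_3. Statement numbers refer to the preprint hal-01525399v5, 2023.
3. T. Hoheisel, C. Kanzow, and A. Schwartz. Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Mathematical Programming*, 137(1-2):257–288, 2013.
4. A. Kadrani, J.-P. Dussault, and A. Benchakroun. A new regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 20(1):78–103, 2009.
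5. C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM Journal on Optimization*, 23(2):770–798, 2013.
6. C. Kanzow and A. Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. *Mathematics of Operations Research*, 40(2):253–275, 2015.
7. S. Lämmel and V. Shikhman. Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757, 2026.
8. H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.
9. S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 11(4):918–936, 2001.
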